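# Exact Limits of Resilient Filtering for Linear 2-D Systems: Quarter-Plane Causality and the Failure of the Mahler-Measure Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the largest random gain perturbation that a linear filter can tolerate is determined for detectable, shift-invariant, linear two-dimensional systems with nondegenerate noise. The filter may use deterministic shift-varying gains and arbitrary memory, and it is called resilient if its mean-square error is bounded on the whole quadrant. First, a necessary and sufficient existence condition is derived, both for the usual quarter-plane order of computation and for the raster order. Then, sharp bounds are established for plants with $n$ states and one output. Under additive gain perturbations, the quarter-plane order reduces the tolerable variance by a factor of at most $\binom{2n}{n}$, and this factor is attained. Under a relative perturbation, raster filters tolerate every variance below $1/(M^2-1)$ when the characteristic polynomial has Mahler measure at most $M>1$, as in one dimension. For quarter-plane filters this law fails: for fixed $M$, the worst-case margin is $\exp(-\sqrt{8n\ln M}+O(\ln n))$. Finally, the relative margin is given explicitly for scalar plants whose two coefficients, in modulus, form a triangle with a side of length one.

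## I. Introduction

Two-dimensional (2-D) systems describe quantities that are generated recursively in two directions, such as scanned images and discretized transport processes. A standard description is the second Fornasini–Marchesini (FM-II) model [1]. In [2], detectability and dynamic regulation of such models have been studied. In [3], sufficient matrix inequalities have been obtained for stabilization under stochastic perturbations. In [4], a recursive filter has been designed under quantization and sensor failures by minimizing an upper bound on the error variance.

An implemented gain differs from the designed one, which motivates resilient filtering. In [5], Chen and Wang have proposed a resilient 2-D filter that also accounts for event triggering, asynchronous delays and bit flips. Its gain is perturbed by white noise, and its design minimizes a covariance bound. Like the usual 2-D recursions, it estimates the state at $(i,j)$ from sites $(k,l)$ with $k\le i$ and $l\le j$. A covariance bound does not reveal whether its divergence is caused by the analysis, by the filter structure, or by the problem itself.

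For one-dimensional systems, the corresponding limit is known. Critical arrival probabilities have been studied in [6], fading channels in [7], and signal-to-noise constraints in [8]. With a single channel, the tolerable relative variance is $1/(M^2-1)$, where the Mahler measure $M$ is the product of the moduli of the unstable eigenvalues. In particular, it does not depend on the state dimension.

The analytic problem that arises in two dimensions comes from prediction theory. In [9], the error of predicting a random field from a half-plane has been computed. Other kinds of past have been considered in [10]. In [11], extensions of Szegő's theorem to the bidisk have been evaluated in special cases. The related least-squares approximation of $1/p$ on the bidisk is discussed in [12]. To the best of our knowledge, this literature contains neither a dimension-dependent law such as Theorem 3 nor the formula of Theorem 4.

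Three questions are therefore addressed. 1) When does a resilient linear filter exist? 2) How much is lost by computing in the quarter-plane order? 3) Does the Mahler measure still control the margin? For detectable, linear, shift-invariant plants with nondegenerate noise, the contributions are as follows.

1. An exact existence condition is obtained for any number of outputs and perturbations. It also limits the covariance bound of [5].
2. For one output and the additive perturbations of [5], the largest possible gain from changing to the raster order is shown to be exactly $\binom{2n}{n}$.
3. For one output and a relative perturbation, the factor $M^2$ of the one-dimensional law is replaced in the worst case by $\exp(2n\operatorname{arccosh}M^{1/n})$, up to polynomial factors in $n$.
4. An explicit margin is given for a family of unstable scalar plants.

## II. Problem Formulation

### A. System description

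*Notations:* $\mathbb N=\{0,1,\dots\}$, and $\mathbb D$ and $\mathbb T$ are the open unit disk and the unit circle. An integral without a specified measure is the normalized integral over $\mathbb T^2$, and $\|\cdot\|$ is the associated $L^2$ norm. The Euclidean and Frobenius norms are written $|\cdot|$. Matrix inequalities refer to the semidefinite order. The Mahler measure of a polynomial is $M(p)=\exp\int\ln|p|$.

Consider the real FM-II system
$$
\begin{aligned}
x(i,j)&=A_1x(i,j-1)+A_2x(i-1,j)+\omega(i,j),\\
y(i,j)&=Cx(i,j)+v(i,j),
\end{aligned}\tag{1}
$$
where $(i,j)\in\mathbb N^2$, $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $C\ne0$. All signals vanish outside $\mathbb N^2$, the boundary data being included in $\omega$. Let $z_1$ and $z_2$ denote the backward shifts in $j$ and $i$. The lag $\tau=(i,j)$ then corresponds to $z^\tau=z_1^jz_2^i$. Put
$$
A=A(z)=z_1A_1+z_2A_2,\qquad p(z)=\det(I-A(z)).
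$$

**Assumption 1.** The field $\eta=\operatorname{col}(\omega,v)$ has zero mean. There are $0<c_1\le c_2$ such that, for every finitely supported $f$,
$$
c_1\sum_s|f(s)|^2\le\mathcal E\Big|\sum_sf(s)^{\mathrm T}\eta(s)\Big|^2\le c_2\sum_s|f(s)|^2 .
$$

**Assumption 2** (detectability [2]). The matrix $\operatorname{col}(I-A(z),C)$ has rank $n$ for all $z\in\overline{\mathbb D}{}^2$.

**Assumption 3.** The random vectors $(\beta_0(s),\dots,\beta_r(s))$, $s\in\mathbb N^2$, are mutually independent and independent of $\eta$. They have zero mean and covariance $\operatorname{diag}(\sigma_0^2,\dots,\sigma_r^2)$.

### B. Resilient filters

Two sets of admissible lags are considered:
$$
\mathcal Q=\mathbb N^2,\qquad
\mathcal R=\{(i,j)\in\mathbb Z^2:i>0\}\cup\{(0,j):j\ge0\}.
$$
They define the *quarter-plane order* and the *raster order*. For $\mathcal P\in\{\mathcal Q,\mathcal R\}$, write $t\preceq s$ if $s-t\in\mathcal P$, and $t\prec s$ if also $t\neq s$. Both orders are well-founded on $\mathbb N^2$.

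A *causal kernel* is a deterministic real array $L(s,t)$, $s,t\in\mathbb N^2$, that vanishes unless $t\preceq s$ and has finitely many nonzero entries for each $s$. It is *strictly causal* if $L(s,s)=0$. It acts by $(Lu)(s)=\sum_tL(s,t)u(t)$.

A *$\mathcal P$-filter* is specified by a strictly causal kernel $L$ through
$$
\begin{gathered}
\varepsilon=y-C\hat x,\qquad d_\nu(s)=\beta_\nu(s)\varepsilon(s),\\
\hat x=A\Big(\hat x+\sum_\nu H_\nu d_\nu\Big)+L\Big(\varepsilon+\sum_\nu D_\nu d_\nu\Big).
\end{gathered}\tag{2}
$$
Here $\hat x$ is the one-step prediction, and $H_\nu\in\mathbb R^{n\times m}$, $D_\nu\in\mathbb R^{m\times m}$ are given. The filter is *resilient* if $\tilde x=x-\hat x$ satisfies $\sup_s\mathcal E|\tilde x(s)|^2<\infty$.

In all single-output statements, $(H_0,D_0)=(0,1)$ and $D_\nu=0$ for $\nu\ge1$. Thus $\beta_0$ is a *relative* perturbation, which multiplies the innovation by $1+\beta_0(s)$ before it is used or stored. The other perturbations are *additive*.

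**Remark 1.** Take $D_\nu=0$ and $L=AK$, where $K$ multiplies by a gain $K(s)$. Then (2) is the predictor–corrector recursion with gain $K(s)+\sum_\nu\beta_\nu(s)H_\nu$. This is Step 1 of the filter in [5] for a linear plant, with $C$ stacking the reconstructed delay-free channels. The raster order is the one by which [5] sorts its triggering instants. Rows are unbounded here, so a raster filter may read finitely many sites to the right in earlier rows.

## III. Preliminaries

### A. Error dynamics

The following description by closed-loop responses is in the spirit of [13]. The treatment of the perturbations as a feedback loop for variances follows [7].

**Lemma 1.** The formulas $\Phi=(I-A+LC)^{-1}$ and $\Psi=\Phi L$ give a bijection between filters and pairs of causal kernels, with $\Psi$ strictly causal, such that
$$
\Phi(I-A)+\Psi C=I.\tag{3}
$$
Put $G_\nu=C(\Phi AH_\nu+\Psi D_\nu)$ and $V(s)=\mathcal E\{\varepsilon(s)\varepsilon(s)^{\mathrm T}\}$. Then
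$$
\tilde x=\Phi\omega-\Psi v-\sum_\nu(\Phi AH_\nu+\Psi D_\nu)d_\nu,\tag{4}
$$
$$
V(s)=V_0(s)+\sum_\nu\sigma_\nu^2\sum_{t\prec s}G_\nu(s,t)V(t)G_\nu(s,t)^{\mathrm T},\tag{5}
$$
where $V_0(s)\ge c_1I$ is the covariance of $(C\Phi\omega+(I-C\Psi)v)(s)$. Moreover,
$$
\mathcal E|\tilde x(s)|^2\ge c_1\sum_t\big(|\Phi(s,t)|^2+|\Psi(s,t)|^2\big).\tag{6}
$$

*Proof.* A causal kernel with identity diagonal has a causal inverse, by well-founded recursion. Equation (3) forces $\Phi(s,s)=I$, so $L=\Phi^{-1}\Psi$ inverts the correspondence. Subtracting (2) from (1) gives
$$
(I-A+LC)\tilde x=\omega-Lv-\sum_\nu(AH_\nu+LD_\nu)d_\nu,
$$
which is (4).

The innovation $\varepsilon(t)$ depends only on $\eta$ and on perturbations at sites preceding $t$. Of two distinct sites, one, say $t$, does not precede the other, $t'$. The perturbations at $t$ are then independent of $\varepsilon(t)$, $\varepsilon(t')$, $\eta$ and the perturbations at $t'$.

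Together with Assumption 3, this shows that the vectors $d_\nu(t)$ are mutually uncorrelated, are uncorrelated with $\eta$, and have covariances $\sigma_\nu^2V(t)$. Now (5) and (6) follow from (4) and Assumption 1. The bound on $V_0(s)$ holds because $v(s)$ enters with coefficient $I$. ∎

### B. Shift-invariant responses

Let $\mathcal A_{\mathcal P}$ be the set of pairs $(\Phi,\Psi)$ of $L^2$ matrix functions on $\mathbb T^2$ that satisfy (3), have real Fourier coefficients supported in $\mathcal P$, and for which $\Psi$ has zero constant term. With $G_\nu$ as in Lemma 1, define for $\Sigma\ge0$
$$
\Gamma_{\Phi,\Psi}(\Sigma)=\sum_\nu\sigma_\nu^2\int G_\nu\Sigma G_\nu^* .
$$
Let $\mathcal S$ be the ring of real rational functions whose denominators have no zero in $\overline{\mathbb D}{}^2$. A pair is *regular* if its entries are finite linear combinations of functions $z^\tau f$ with $\tau\in\mathcal P$ and $f\in\mathcal S$.

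**Lemma 2.** Regular pairs exist and are $L^2$-dense in $\mathcal A_{\mathcal P}$. For each $\Sigma\ge0$, there is a matrix $\Gamma_{\mathcal P}(\Sigma)\ge0$ that is a lower bound for all $\Gamma_{\Phi,\Psi}(\Sigma)$ and is a limit of these matrices along regular pairs. The map $\Gamma_{\mathcal P}$ is order preserving.

*Proof.* By Assumption 2, the maximal minors $\Delta_k$ of $\operatorname{col}(I-A,C)$ have no common zero in $\overline{\mathbb D}{}^2$. This set is the maximal ideal space of the algebra of absolutely summable power series. Hence $\sum\chi_k\Delta_k=1$ for some such series, which may be taken real. Truncate the $\chi_k$ so that the sum stays within $1/2$ of $1$ on $\overline{\mathbb D}{}^2$, and divide by that sum. This yields
$$
\sum_k\chi_k\Delta_k=1,\qquad\chi_k\in\mathcal S.\tag{7}
$$
Multiplying by the adjugates of the square submatrices gives $X(I-A)+YC=I$ over $\mathcal S$. Therefore $(\Phi^0,\Psi^0)=(I+AX,AY)$ is a regular pair.

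Given any pair, let $(\Phi',\Psi')$ be a Fourier truncation, and put $E=I-\Phi'(I-A)-\Psi'C$. The pair $(\Phi'+E\Phi^0,\Psi'+E\Psi^0)$ is regular. Since $E\to0$ in $L^2$ as the truncation grows, density follows.

Equip the row vectors $(\phi,\psi)$ with the semi-inner product whose quadratic form is
$$
\sum_\nu\sigma_\nu^2\int(\phi AH_\nu+\psi D_\nu)\Sigma(\phi AH_\nu+\psi D_\nu)^*.
$$
Then $\Gamma_{\Phi,\Psi}(\Sigma)=CZC^{\mathrm T}$, where $Z$ is the Gram matrix of the rows of $[\Phi\ \Psi]$. These rows range independently over cosets of one subspace $\mathcal N$, consisting of the admissible solutions of $\phi(I-A)+\psi C=0$.

In the Hilbert completion, split each row into components orthogonal to $\overline{\mathcal N}$ and in $\overline{\mathcal N}$. The first components are fixed, and the second ones can all be made arbitrarily small. The matrix $Z$ is the sum of the two Gram matrices. This proves the existence of $\Gamma_{\mathcal P}(\Sigma)$, and monotonicity follows from that of each $\Gamma_{\Phi,\Psi}$. ∎

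### C. Reduction for a single output

For a bounded weight $W\ge0$ with $W(\bar z)=W(z)$, define
$$
\Lambda_{\mathcal P}(W)=\inf_F\int|F|^2W,
$$
where $F\in L^2$ has Fourier support in $\mathcal P$ and constant term $1$. By symmetry and convexity, real coefficients suffice. The Helson–Lowdenslager theorem [9] states that
$$
\Lambda_{\mathcal R}(W)=\exp\int\ln W.\tag{8}
$$

**Lemma 3.** Let $m=1$. Put $N=C\operatorname{adj}(I-A)$, $N_\nu=NAH_\nu$, and
$$
W=\sigma_0^2|p|^2+\sum_{\nu\ge1}\sigma_\nu^2|N_\nu|^2.\tag{9}
$$
Then $\Gamma_{\mathcal P}(1)=\Lambda_{\mathcal P}(W)-\sigma_0^2$.

*Proof.* For a pair in $\mathcal A_{\mathcal P}$, put $F=(1-C\Psi)/p$ almost everywhere. By (3), $C\Phi=FN$. The minors in (7) are, up to sign, $p$ and the entries of $N$. Thus $F$ is a combination of $1-C\Psi$ and the entries of $C\Phi$ with coefficients in $\mathcal S$. It lies in $L^2$, has support in $\mathcal P$, and has constant term $1$ because $p(0)=1$.

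Conversely, let $F^0$ correspond to $(\Phi^0,\Psi^0)$. Any admissible real $F$ is obtained by adding
$$
|C|^{-2}C^{\mathrm T}(F-F^0)\,(N,-p)
$$
to that pair.

Finally, $G_0=1-pF$ and $G_\nu=FN_\nu$ for $\nu\ge1$. Since $\|1-pF\|^2=\|pF\|^2-1$, the assertion follows. ∎

### D. An extremal inequality for polynomials

For $M\ge1$, put
$$
g_n(M)=n\operatorname{arccosh}M^{1/n}=\ln M+n\ln\Big(1+\sqrt{1-M^{-2/n}}\Big).\tag{10}
$$
Let $\mathcal C$ be the cone of continuous plurisubharmonic functions on $\mathbb C^2$ that vanish at the origin. A probability measure $\mu$ on $\mathbb T^2$ is a *Jensen measure* if $\int\varphi\,d\mu\ge0$ for all $\varphi\in\mathcal C$.

Rotations of Jensen measures are Jensen measures. Truncation from below gives $\int\ln|f|\,d\mu\ge0$ for every polynomial with $f(0)=1$. Testing with $\pm\operatorname{Re}z_2^k$ and $\pm\operatorname{Im}z_2^k$ shows that the $z_2$-marginal of $\mu$ is uniform.

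**Lemma 4.** Let $p$ be a polynomial of total degree at most $n$ with $p(0)=1$. Every Jensen measure satisfies
$$
\int\ln|p|\,d\mu\le g_n(M(p)).
$$

*Proof.* For $z\in\mathbb T^2$, let $Q_z(\zeta)=p(\zeta z_1,z_2)$. This polynomial is nonzero for $\mu$-almost every $z$, because $p(0,z_2)$ has finitely many zeros. Reflect its zeros in $\mathbb D$ across $\mathbb T$. The result is a polynomial $Q_z^\sharp$ of degree at most $n$, without zeros in $\mathbb D$, with $|Q_z^\sharp|=|Q_z|$ on $\mathbb T$ and $Q_z^\sharp(0)>0$. Define
$$
h(\zeta)=\int\log Q_z^\sharp(\zeta)\,d\mu(z),\qquad\zeta\in\mathbb D.
$$
This holomorphic function has three properties.

- $h(0)=\ln M(p)$, since the $z_2$-marginal is uniform.
- $\operatorname{Re}h\ge0$. Indeed, by Fubini's theorem, $\operatorname{Re}h$ is the Poisson integral of the nonnegative function $\theta\mapsto\int\ln|p(e^{\mathrm i\theta}z_1,z_2)|\,d\mu$.
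- $\operatorname{Re}(\zeta h'(\zeta))<n/2$, since $\operatorname{Re}\frac{\zeta}{\zeta-a}<\frac12$ for $|\zeta|<1\le|a|$.

It follows that $f(\zeta)=\zeta e^{-2h(\zeta)/n}$ maps $\mathbb D$ into $\mathbb D$ and satisfies $\operatorname{Re}(\zeta f'/f)>0$. Hence $f$ is starlike and univalent [14]. Also $f'(0)=\lambda^{-2}$, where $\lambda=M(p)^{1/n}$.

The next step is Pick's classical argument for bounded univalent functions. Fix $0<\rho<1$, and choose $|c|=1$ with $cf(\rho)=|f(\rho)|$. The function $f/(1+cf)^2$ is univalent, so the Koebe growth theorem [14] gives
$$
\frac{|f(\rho)|}{(1+|f(\rho)|)^2}\ge\frac{\lambda^{-2}\rho}{(1+\rho)^2}.
$$
Write $|f(\rho)|=e^{-2u}$. The left side equals $1/(4\cosh^2u)$, and $u\ge\operatorname{Re}h(\rho)/n$. Therefore
$$
\operatorname{Re}h(\rho)\le n\operatorname{arccosh}\frac{\lambda(1+\rho)}{2\sqrt\rho}.
$$
For $|a|\ge1$, one has $|1-a|\le\frac2{1+\rho}|\rho-a|$. Applying this to the zeros of $Q_z^\sharp$ yields
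$$
\int\ln|p|\,d\mu\le\operatorname{Re}h(\rho)+n\ln\frac2{1+\rho}.
$$
Letting $\rho\to1$ proves the lemma. ∎

To construct a multiplier, the sharp Ohsawa–Takegoshi theorem is used in the following form. If $\varphi$ is plurisubharmonic on $\mathbb D^2$ and $\varphi(0)=0$, then there is a holomorphic $F$ with
$$
F(0)=1,\qquad\pi^{-2}\int_{\mathbb D^2}|F|^2e^{-2\varphi}\,d\mathrm{vol}\le1.\tag{11}
$$
This follows from [15], or from [16, Theorem 3.1], by extending one variable at a time.

**Lemma 5.** If $p$ is real and satisfies the hypotheses of Lemma 4, then
$$
\Lambda_{\mathcal Q}(|p|^2)\le3n^2e^{2g_n(M(p))}.
$$

*Proof.* Put $g=g_n(M(p))$, $\rho=e^{1/(2n)}$ and $p_\rho(z)=p(\rho z)$. Apply the Poisson inequality at $\zeta=1/\rho$ to the subharmonic function $\ln|\zeta^np(z/\zeta)|$. Then integrate in $z$ and apply Lemma 4 to the rotated measures. For every Jensen measure,
$$
\int\ln|p_\rho|\,d\mu\le g+n\ln\rho=g+\tfrac12.\tag{12}
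$$

Next, the standard duality for Jensen measures [17] is applied. Let $\ell_k=\max(\ln|p_\rho|,-k)$. The minimax theorem on the compact convex set of probability measures gives
$$
\inf_{\varphi\in\mathcal C}\max_{\mathbb T^2}(\varphi+\ell_k)=\max_{\mu\text{ Jensen}}\int\ell_k\,d\mu.
$$
Let $\mu_\infty$ be a weak limit point of the maximizers. It is a Jensen measure, and the decreasing limit of the right side is at most $\int\ell_{k_0}\,d\mu_\infty$ for every $k_0$. By monotone convergence and (12), this limit is at most $g+\frac12$.

Hence, for each $\delta>0$, some $\varphi\in\mathcal C$ satisfies
$$
\varphi+\ln|p_\rho|\le g+\tfrac12+\delta
$$
on $\mathbb T^2$. By the maximum principle, the same holds on $\mathbb D^2$. Take $F$ from (11), and write $p_\rho F=\sum c_{jk}z_1^jz_2^k$. Then
$$
\sum_{j,k}\frac{|c_{jk}|^2}{(j+1)(k+1)}\le e^{2g+1+2\delta}.
$$
The function $F(z/\rho)$ is admissible for $\Lambda_{\mathcal Q}$, and $(j+1)\rho^{-2j}=(j+1)e^{-j/n}\le n$. Therefore
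$$
\Lambda_{\mathcal Q}(|p|^2)\le\sum_{j,k}|c_{jk}|^2\rho^{-2j-2k}\le n^2e^{2g+1+2\delta}.
$$
Letting $\delta\to0$ completes the proof. ∎

## IV. Main Results

Assumptions 1–3 are in force throughout this section.

### A. Existence of a resilient filter

**Theorem 1.** Let $\mathcal P\in\{\mathcal Q,\mathcal R\}$. A resilient $\mathcal P$-filter exists if and only if
$$
\Gamma_{\mathcal P}(\Sigma)<\Sigma\quad\text{for some }\Sigma>0.\tag{13}
$$
For a single output, with $W$ given by (9), this condition is
$$
\Lambda_{\mathcal P}(W)<1+\sigma_0^2.\tag{14}
$$

*Proof.* 1) *Sufficiency.* By Lemma 2, a regular pair satisfies $\Gamma_{\Phi,\Psi}(\Sigma)\le\theta\Sigma$ for some $\theta<1$. Define kernels from its Fourier coefficients by $\Phi(s,t)=\Phi_{s-t}$ and $\Psi(s,t)=\Psi_{s-t}$. Regularity makes their rows finite. They satisfy (3), because $t+(0,1)$ and $t+(1,0)$ belong to $\mathbb N^2$ whenever $t$ does. By Lemma 1, they define a filter.

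Assumption 1 gives $V_0(s)\le b\Sigma$ for a constant $b$. Well-founded induction in (5) and Parseval's identity give $V(s)\le b\Sigma/(1-\theta)$. By (4) and square summability, the filter is resilient.

2) *Necessity.* Fix a resilient filter. Then $V$ is bounded, and by (6) the rows of $\Phi$ and $\Psi$ are bounded in $\ell^2$. Call $\Sigma\ge0$ an *eventual lower bound* if, for every $\delta>0$, one has $V(i,j)\ge\Sigma-\delta I$ whenever $\min(i,j)$ is large enough. The zero matrix has this property. We show that it passes from $\Sigma$ to $c_1I+\Gamma_{\mathcal P}(\Sigma)$.

Take any sequence of sites $s_k$ whose two coordinates tend to infinity. Along a subsequence, $V(s_k)$ converges to some $V_\infty$, and $\Phi(s_k,s_k-\tau)$ and $\Psi(s_k,s_k-\tau)$ converge for every $\tau\in\mathcal P$. The limits are square summable by Fatou's lemma. Each coefficient of (3) involves only finitely many of them, so they form a pair $(\Phi^\infty,\Psi^\infty)\in\mathcal A_{\mathcal P}$.

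Retain finitely many lags in (5), pass to the limit, and then increase the set of lags. This gives
$$
V_\infty\ge c_1I+\Gamma_{\Phi^\infty,\Psi^\infty}(\Sigma)\ge c_1I+\Gamma_{\mathcal P}(\Sigma).
$$
Since the sequence was arbitrary, the claim follows.

Consequently, the matrices $\Sigma_0=0$, $\Sigma_{k+1}=c_1I+\Gamma_{\mathcal P}(\Sigma_k)$ are all eventual lower bounds. They are increasing and bounded, so $\Sigma_{k+1}-\Sigma_k<c_1I$ for some $k\ge1$. This is (13) for $\Sigma_k>0$.

For $m=1$, the map $\Gamma_{\mathcal P}$ is linear, and Lemma 3 gives (14). ∎

**Remark 2.** Theorem 1 also limits the covariance bound of [5]. Consider a linear plant with constant coefficients and noise covariances, with $Q_1+Q_2>0$ and $R>0$ in the notation of [5]. Fix any realization of the triggering terms, and hence of the gains. For some $b,c>0$, the Step 1 recursions of [5] imply
$$
\begin{aligned}
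\Xi_p(i,j)&\ge(1+b)A_1\Xi_u(i,j-1)A_1^{\mathrm T}+(1+b^{-1})A_2\Xi_u(i-1,j)A_2^{\mathrm T}+cI,\\
\Xi_u&\ge(I-KC)\Xi_p(I-KC)^{\mathrm T}+cKK^{\mathrm T}+\sum_\nu\sigma_\nu^2H_\nu(C\Xi_pC^{\mathrm T}+cI)H_\nu^{\mathrm T}.
\end{aligned}
$$
By induction and Young's inequality, $\Xi_p$ dominates the error covariance of (2) with the same gains and white noise of covariance $cI$. Thus, if (13) fails for $\mathcal Q$, no choice of gains, triggering parameters or code lengths keeps $\Xi_p$ bounded on the quadrant.

### B. Additive gain perturbations

With one output and $\sigma_0=0$, condition (14) reads $\Lambda_{\mathcal P}(W)<1$. When $W\not\equiv0$, the ratio $\Lambda_{\mathcal Q}(W)/\Lambda_{\mathcal R}(W)$ is therefore the factor by which the raster order enlarges the tolerable variances.

**Theorem 2.** For every single-output plant with $n$ states and $\sigma_0=0$,
$$
\Lambda_{\mathcal R}(W)\le\Lambda_{\mathcal Q}(W)\le\binom{2n}{n}\Lambda_{\mathcal R}(W).\tag{15}
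$$
For every $n$, the right inequality is an equality, with $W\not\equiv0$, for a stable plant with one perturbation.

*Proof.* The left inequality follows from $\mathcal Q\subset\mathcal R$.

Each $N_\nu$ has degree at most $n$. For fixed $z_1\in\mathbb T$, the Fejér–Riesz theorem gives $W(z_1,z_2)=|Q(z_2)|^2$ with $\deg Q\le n$. By Mahler's inequality [18], the $k$th coefficient of $Q$ has modulus at most $\binom nkM(Q)$. Hence the mean $W_1(z_1)$ of $W$ over $z_2$ is at most $\binom{2n}nM(Q)^2$.

Restricting $F$ to functions of $z_1$ and applying Szegő's theorem produces a mixed arithmetic–geometric mean, of the kind occurring in [11]:
$$
\Lambda_{\mathcal Q}(W)\le\exp\int\ln W_1\le\binom{2n}n\exp\int\ln W.
$$
Together with (8), this proves (15).

For equality, let $J$ be the cyclic permutation matrix of order $n$, and let $0<c<1/2$. Take
$$
A_1=A_2=cJ,\qquad C=\mathbf e_1^{\mathrm T},\qquad H_1=\mathbf e_1.
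$$
Then $p=1-c^n(z_1+z_2)^n$ has no zero in $\overline{\mathbb D}{}^2$, and $N_1=c^n(z_1+z_2)^n$. Since $N_1$ is homogeneous, it is orthogonal to $N_1(F-1)$ for every quarter-plane admissible $F$. Thus
$$
\Lambda_{\mathcal Q}(|N_1|^2)=\|N_1\|^2=c^{2n}\binom{2n}n,\qquad
\Lambda_{\mathcal R}(|N_1|^2)=M(N_1)^2=c^{2n}.\qquad∎
$$

**Remark 3.** In this example, the memoryless gain $K=\mathbf e_1$ gives $G_1=N_1$. Hence the filter structure of [5] already attains the quarter-plane margin. Additional memory within the quarter plane cannot enlarge that margin, whereas changing the order multiplies it by about $4^n/\sqrt{\pi n}$.

**Remark 4.** For $n=1$, $C=H_1=1$ and $A_\iota=a_\iota$, the three levels of performance are as follows.

| Method | Condition for bounded error or bound |
|---|---|
| Covariance bound of [5] (necessary) | $\sigma_1^2(\lvert a_1\rvert+\lvert a_2\rvert)^2<1$ |
| Best quarter-plane filter (exact) | $\sigma_1^2(a_1^2+a_2^2)<1$ |
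| Best raster filter (exact) | $\sigma_1^2\max(a_1^2,a_2^2)<1$ |

The last two rows follow from (14). For the first, use $\Xi_u\ge\sigma_1^2\Xi_p$ in Remark 2 and take the lower limit as $\min(i,j)\to\infty$. The claim then follows from $(1+b)a_1^2+(1+b^{-1})a_2^2\ge(|a_1|+|a_2|)^2$.

### C. Relative gain perturbations

Suppose that there is one output and that only $\beta_0$ is present. By (14), a resilient filter exists exactly when
$$
\sigma_0^2<\bar\sigma^2_{\mathcal P}:=\frac1{\Lambda_{\mathcal P}(|p|^2)-1},\tag{16}
$$
where $1/0=\infty$. By (8), $\bar\sigma_{\mathcal R}^2=1/(M(p)^2-1)$, which is the one-dimensional law. The next theorem gives its quarter-plane replacement.

**Theorem 3.** Let $n\ge2$ and $M>1$. Let $\Lambda^*(n,M)$ be the supremum of $\Lambda_{\mathcal Q}(|p|^2)$ over all real, detectable, single-output plants with $n$ states and $M(p)\le M$. Then
$$
\frac{e^{2g_n(M)}}{64(n+1)}\le\Lambda^*(n,M)\le3n^2e^{2g_n(M)}.\tag{17}
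$$
In particular, for fixed $M$ and $n\to\infty$,
$$
\inf\bar\sigma_{\mathcal Q}^2=\exp\big(-\sqrt{8n\ln M}+O(\ln n)\big),\tag{18}
$$
where the infimum is over the same plants, all of which have $\bar\sigma_{\mathcal R}^2\ge1/(M^2-1)$.

*Proof.* The upper bound follows from Lemma 5, since $\deg p\le n$ and $g_n$ is increasing. For the lower bound, first let $n=2k$ and $\lambda=M^{1/n}$.

1) *The plant.* With $T_k$ the Chebyshev polynomial of the first kind, define
$$
q(z)=(z_1z_2)^{k/2}\,T_k\Big(\frac{\lambda(z_1+z_2)}{2\sqrt{z_1z_2}}\Big).
$$
By the parity of $T_k$, this is a real homogeneous polynomial of degree $k$. Factor $\mathrm iq=\ell_1\cdots\ell_k$ into complex linear forms. Let $E(z)=z_1E_1+z_2E_2$ be the $k\times k$ cyclic shift with weights $\ell_1,\dots,\ell_k$, so that $\det(I-E)=1-\mathrm iq$. Set
$$
A_\iota=\begin{bmatrix}\operatorname{Re}E_\iota&-\operatorname{Im}E_\iota\\ \operatorname{Im}E_\iota&\operatorname{Re}E_\iota\end{bmatrix},\qquad C=\mathbf e_1^{\mathrm T}.
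$$
The change of coordinates $(a,b)\mapsto(a+\mathrm ib,a-\mathrm ib)$ transforms $A(z)$ into $\operatorname{diag}(E(z),\,z_1\bar E_1+z_2\bar E_2)$. Hence
$$
p=(1-\mathrm iq)(1+\mathrm iq)=1+q^2.
$$
At a zero of $p$, exactly one diagonal block of $I-A$ is singular, and all weights of that block are nonzero. Its kernel is therefore spanned by a vector with no zero entry. In the new coordinates, $C$ is the average of the first entries of the two blocks, so it does not annihilate this kernel. Assumption 2 follows.

2) *The Mahler measure.* Averaging over $z\mapsto\zeta z$, $\zeta\in\mathbb T$, and using Jensen's formula gives
$$
\ln M(p)=\frac2\pi\int_0^\pi\ln^+|T_k(\lambda\cos\theta)|\,d\theta.
$$
For real $u$, put
$$
U(u)=\operatorname{arccosh}\max(|u|,1)=\frac1\pi\int_0^\pi\ln|2u-2\cos\phi|\,d\phi.
$$
Then $\ln^+|T_k|\le kU$. Interchanging the integrals gives
$$
\frac1\pi\int_0^\pi U(\lambda\cos\theta)\,d\theta=\frac1\pi\int_0^\pi\Big(\ln\lambda+U\Big(\frac{\cos\phi}\lambda\Big)\Big)d\phi=\ln\lambda.
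$$
Thus $M(p)\le\lambda^{2k}=M$.

3) *The obstruction.* Let $F$ be quarter-plane admissible, put $S=pF$, and write $S(\zeta,\zeta)=\sum_lc_l\zeta^l$. There are $l+1$ monomials of degree $l$, so the Cauchy–Schwarz inequality gives
$$
c_0=1,\qquad\sum_{l\ge0}\frac{|c_l|^2}{l+1}\le\|S\|^2.
$$
On the diagonal, $p(\zeta,\zeta)=1+B\zeta^n$ with $B=T_k(\lambda)^2>1$. Its $n$ zeros lie in $\mathbb D$. Averaging $S(\zeta,\zeta)$ over them gives $\sum_{l\ge1}c_{nl}(-B)^{-l}=-1$. Therefore
$$
1\le(\|S\|^2-1)\sum_{l\ge1}(nl+1)B^{-2l}\le(\|S\|^2-1)\frac{(n+1)B^2}{(B^2-1)^2}.
$$
Since $B\ge e^{g_n(M)}/4$, it follows that
$$
\Lambda_{\mathcal Q}(|p|^2)\ge1+\frac{(B-B^{-1})^2}{n+1}\ge\frac{B^2}{n+1}\ge\frac{e^{2g_n(M)}}{16(n+1)}.
$$

4) *Odd dimensions.* Append a decoupled state with zero dynamics to the plant of dimension $n-1$. By (10), $g_{n-1}(M)\ge g_n(M)-\ln2$. This proves (17) for all $n\ge2$.

Finally, $g_n(M)=\sqrt{2n\ln M}+O(n^{-1/2})$ for fixed $M$, so (18) follows from (16). ∎

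**Remark 5.** The two margins can move in opposite directions. Take $\ln M=(\ln n)^2/n$ in the construction. Since $\operatorname{arccosh}e^u\ge\sqrt{2u}$, one has $e^{2g_n(M)}\ge n^{2\sqrt2}$. As $n\to\infty$, the Mahler measure tends to $1$ and the raster margin tends to infinity, while the quarter-plane margin tends to zero. Hence no positive function of the Mahler measure alone is a lower bound for the quarter-plane margin.

### D. Explicit margin for scalar plants

**Theorem 4.** Let $n=m=1$ and $p=1-a_1z_1-a_2z_2$, with only the relative perturbation present. Suppose that $1,|a_1|,|a_2|$ are the sides of a nondegenerate triangle, with opposite angles $\theta_0,\theta_1,\theta_2$. Define
$$
\kappa=4\sin\theta_0\sin\theta_1\sin\theta_2\int_0^\infty\frac{\xi^2\cosh((\theta_1-\theta_2)\xi)}{\sinh(\pi\xi)\sinh(\theta_0\xi)}\,d\xi.\tag{19}
$$
Then $\Lambda_{\mathcal Q}(|p|^2)=1/(1-\kappa)$. A resilient quarter-plane filter exists if and only if $\sigma_0^2<(1-\kappa)/\kappa$.

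*Proof.* Changing the signs of the variables, assume $a_1,a_2>0$. The zero set of $p$ in $\mathbb D^2$ is parametrized by $a_1z_1$, which ranges over an intersection of two disks. It is therefore connected. It contains the curve $Z$ given, for $u\in\mathbb R$, by
$$
z_1(u)=\frac{\cosh(u/2-\mathrm i\theta_2)}{\cosh(u/2)},\qquad z_2(u)=\frac{\cosh(u/2+\mathrm i\theta_1)}{\cosh(u/2)}.
$$
Indeed, $a_1\cos\theta_2+a_2\cos\theta_1=1$ and $a_1\sin\theta_2=a_2\sin\theta_1$. By the identity theorem, a holomorphic function on $\mathbb D^2$ that vanishes on $Z$ vanishes on this whole zero set.

Let $b^2=2/(\sin\theta_1\sin\theta_2)$. The addition formulas show that the reproducing kernel of the Hardy space $H^2(\mathbb D^2)$ restricts to $Z$ as
$$
\prod_{\iota=1}^2\frac1{1-z_\iota(u)\overline{z_\iota(u')}}=\frac{b^2\cosh^2(u/2)\cosh^2(u'/2)}{\cosh(u-u'+\mathrm i(\theta_1-\theta_2))+\cos\theta_0}.
$$
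We use the classical Fourier integral
$$
\frac1{\cosh u+\cos\theta_0}=\int_{\mathbb R}e^{\mathrm i\xi u}\frac{\sinh(\theta_0\xi)}{\sin\theta_0\sinh(\pi\xi)}\,d\xi,\qquad|\operatorname{Im}u|<\pi-\theta_0.\tag{20}
$$
Since $|\theta_1-\theta_2|<\pi-\theta_0$, the restricted kernel equals $\int f_u\overline{f_{u'}}\,w\,d\xi$, where
$$
f_u(\xi)=b\cosh^2(u/2)\,e^{\mathrm i\xi u},\qquad w(\xi)=\frac{e^{-(\theta_1-\theta_2)\xi}\sinh(\theta_0\xi)}{\sin\theta_0\sinh(\pi\xi)}.
$$
The functions $f_u$ span a dense subspace of $L^2(w\,d\xi)$, by uniqueness of the Fourier transform. By the restriction theorem for reproducing kernels [19], the function $u\mapsto\int\gamma f_u\,w\,d\xi$ has least squared $H^2$ extension norm $\int|\gamma|^2w\,d\xi$.

Letting $\theta_0\to0$ in (20) shows that the constant $1$ corresponds to
$$
\gamma(\xi)=\frac{2\xi}{b\,w(\xi)\sinh(\pi\xi)}.
$$
For this function, $\int|\gamma|^2w\,d\xi=\kappa$. Hence the projection of $1$ onto the subspace of functions vanishing on $Z$ has squared norm $1-\kappa$. This number is positive because $p$ lies in the subspace and $p(0)=1$. Therefore
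$$
\min\{\|S\|^2:S\in H^2(\mathbb D^2),\ S|_Z=0,\ S(0)=1\}=\frac1{1-\kappa}.\tag{21}
$$
Taking $S=pF$ shows that $\Lambda_{\mathcal Q}(|p|^2)\ge1/(1-\kappa)$.

For the reverse inequality, let $S_\rho$ attain (21) for the coefficients $\rho a_1,\rho a_2$, with $\rho>1$ close to $1$. The function $S_\rho(z/\rho)$ is holomorphic on $\rho\mathbb D^2$ and vanishes on the line $p=0$ there. It thus equals $pF$ for an admissible $F$, and its norm is at most $\|S_\rho\|$. Let $\rho\to1$ and use the continuity of (19). The last assertion follows from (16). ∎

**Remark 6.** Suppose that each innovation is used independently with probability $\bar q$, the gains being fixed in advance. After rescaling the gains, this is a relative perturbation with $\sigma_0^2=(1-\bar q)/\bar q$. Thus $\kappa$ is the exact critical arrival probability for such quarter-plane filters.

For $a_1=a_2=1$, substitute $\xi=3u/\pi$ in (19) and use
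$$
\frac3{\sinh u\sinh3u}=\frac1{\sinh^2u}-\frac4{2\cosh2u+1}.
$$
The integrals over $(0,\infty)$ of $u^2/\sinh^2u$ and $u^2/(2\cosh2u+1)$ are $\pi^2/6$ and $\pi^3/(81\sqrt3)$. Hence
$$
\kappa=\frac{9\sqrt3}{4\pi}-\frac23\approx0.574.
$$
For the same plant, $M(p)\approx1.3814$ by [20], and raster filters need only $\bar q>1-M(p)^{-2}\approx0.476$.

## V. Conclusion

In this paper, an exact condition has been obtained for resilient linear filtering of detectable, shift-invariant, linear 2-D systems with nondegenerate noise. For a single output, the margin has been identified with a prediction error that depends on the order of computation. Under additive perturbations, the largest cost of the quarter-plane order has been shown to be $\binom{2n}{n}$. Under a relative perturbation, the Mahler-measure law has been shown to fail, and its worst-case replacement has been determined up to a polynomial factor in $n$. Questions left open include that polynomial factor in (17), the margins of nonlinear filters and of gains adapted to the realized perturbations, and raster filtering on domains with a right boundary.

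## References

[1] E. Fornasini and G. Marchesini, "Doubly-indexed dynamical systems: State-space models and structural properties," *Math. Systems Theory*, vol. 12, pp. 59–72, 1978.

[2] M. Bisiacco, E. Fornasini, and G. Marchesini, "Dynamic regulation of 2D systems: A state-space approach," *Linear Algebra Appl.*, vols. 122–124, pp. 195–218, 1989.

[3] H. Gao, J. Lam, S. Xu, and C. Wang, "Stability and stabilization of uncertain 2-D discrete systems with stochastic perturbation," *Multidimens. Syst. Signal Process.*, vol. 16, pp. 85–106, 2005.

[4] F. Wang, Z. Wang, J. Liang, and C. Silvestre, "Recursive locally minimum-variance filtering for two-dimensional systems: When dynamic quantization effect meets random sensor failure," *Automatica*, vol. 148, 2023.

[5] Y. Chen and W. Wang, "Event-triggered resilient filtering for 2-D systems with asynchronous-delay: Handling binary encoding decoding with probabilistic bit flips," arXiv:2404.16408, 2024.

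[6] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, pp. 1453–1464, 2004.

[7] N. Elia, "Remote stabilization over fading channels," *Systems Control Lett.*, vol. 54, pp. 237–249, 2005.

[8] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, vol. 52, pp. 1391–1403, 2007.

[9] H. Helson and D. Lowdenslager, "Prediction theory and Fourier series in several variables," *Acta Math.*, vol. 99, pp. 165–202, 1958.

[10] H. Niemi, "On spectral prediction error formulas for stationary random fields on $\mathbb Z^2$," *Ann. Acad. Sci. Fenn. Ser. A I Math.*, vol. 13, pp. 243–253, 1988.

[11] T. Nakazi, "Szegő's theorem on a bidisc," *Trans. Amer. Math. Soc.*, vol. 328, pp. 421–432, 1991.

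[12] M. Sargent and A. A. Sola, "Optimal approximants and orthogonal polynomials in several variables," arXiv:2002.08790, 2020.

[13] Y.-S. Wang, N. Matni, and J. C. Doyle, "A system-level approach to controller synthesis," *IEEE Trans. Autom. Control*, vol. 64, pp. 4079–4093, 2019.

[14] P. L. Duren, *Univalent Functions*. Springer, 1983, ch. 2.

[15] Z. Błocki, "Suita conjecture and the Ohsawa–Takegoshi extension theorem," *Invent. Math.*, vol. 193, pp. 149–158, 2013.

[16] B. Berndtsson and L. Lempert, "A proof of the Ohsawa–Takegoshi theorem with sharp estimates," arXiv:1407.4946, 2014.

[17] T. W. Gamelin, *Uniform Algebras and Jensen Measures*. Cambridge Univ. Press, 1978.

[18] K. Mahler, "An application of Jensen's formula to polynomials," *Mathematika*, vol. 7, pp. 98–100, 1960.

[19] N. Aronszajn, "Theory of reproducing kernels," *Trans. Amer. Math. Soc.*, vol. 68, pp. 337–404, 1950.

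[20] C. J. Smyth, "On measures of polynomials in several variables," *Bull. Austral. Math. Soc.*, vol. 23, pp. 49–63, 1981.
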